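# The Linear Representer Theorem Characterizes Reproducing Kernel Hilbert Spaces in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be any continuous strictly positive definite kernel on a connected manifold of dimension at least three. We prove that: (1) repeated kernel interpolation carries any function in the reproducing kernel Hilbert space $\mathcal H$ of $K$ arbitrarily close to any other function of no larger norm; (2) the only lower semicontinuous regularizers that satisfy the linear representer theorem for point evaluations are the nondecreasing functions of that norm; and (3) up to a constant factor in the norm, $\mathcal H$ is the only real Banach space of functions that satisfies the linear representer theorem with $K$. No smoothness or invariance of $K$ is assumed. All three statements fail in dimension one.

## 1 Introduction

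Kernel methods are computable because of the representer theorem [10, 14]: a regularized learning scheme in a reproducing kernel Hilbert space (RKHS) [2] has a solution spanned by the kernel functions at the sampling points. Banach spaces offer many more norms, including those that promote sparsity. Their representer theorems, however, usually describe a dual element of the solution rather than the solution itself [16, 18].

Song, Zhang and Hickernell [15] showed that the original, *linear*, representer theorem can hold outside Hilbert spaces. They start from a kernel $K$, put a norm on the span of its sections, and complete it. For the $\ell^1$ norm of the coefficients, the linear representer theorem holds exactly when all Lebesgue constants of $K$ equal one, which is their condition (A4). They verified it for the Brownian bridge kernel and the exponential kernel, both positive definite kernels in one variable, and asked for more examples. Vector-valued and $\ell^p$ versions are studied in [11, 17]. Behind this work lies a general question. *For a given kernel, which norms, or which regularizers, satisfy the linear representer theorem?*

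The classical converse results concern a much stronger requirement. Argyriou, Micchelli and Pontil [1] and Dinuzzo and Schölkopf [6] proved that a regularizer on a Hilbert space is a nondecreasing function of the norm if the representer theorem holds for *all continuous linear functionals*. Schlegel [13] treats Banach spaces under the same requirement. Similarly, Kakutani's characterization of Hilbert spaces [9] needs a contractive projection onto every plane. In learning, the functionals are the point evaluations, a very small family. The examples of [15] show that the conclusions of these theorems can then be false.

We answer the question for every continuous strictly positive definite kernel in three or more variables. Throughout, scalars are real, manifolds are second countable, and $K$ is a continuous, symmetric, strictly positive definite kernel on the input space $X$. Its RKHS $\mathcal H$ is separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Set
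$$K_x:=K(x,\cdot),\qquad \mathcal B_0:=\operatorname{span}\{K_x:x\in X\},\qquad \mathcal S_\Gamma:=\overline{\operatorname{span}}\{K_x:x\in\Gamma\}\quad(\Gamma\subseteq X),$$
and let $P_\Gamma$ be the orthogonal projection onto $\mathcal S_\Gamma$. For a finite set $A$, $P_Af$ is the unique function in $\mathcal S_A$ that interpolates $f$ on $A$. This defines $P_Af$ for every function $f$ on $X$.

**Definition 1.1.** Let $\mathcal B\supseteq\mathcal B_0$ be a vector space of functions on $X$. A regularizer $R:\mathcal B\to\mathbb R\cup\{+\infty\}$ *satisfies the linear representer theorem* if, for all data on every nonempty finite set $A$, the interpolant from $\mathcal S_A$ minimizes $R$ among the interpolants in $\mathcal B$. Equivalently,
$$R(P_Af)\le R(f)\quad\text{for all }f\in\mathcal B\text{ and all nonempty finite }A\subseteq X.\tag{1.1}$$
A Banach space satisfies the linear representer theorem if its norm does.

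This is the interpolation form of the property. For its equivalence with the form for regularized learning, see [1, Section 2] and [15, Section 4]. Our main result is as follows.

**Theorem 1.2.** *Let $X$ be a connected manifold of dimension $d\ge3$, and let $K$ be a continuous strictly positive definite kernel on $X$.*

1. *If $f,g\in\mathcal H$, $\|g\|\le\|f\|$ and $\varepsilon>0$, then there are nonempty finite sets $A_1,\dots,A_m\subseteq X$ such that*
$$\|P_{A_m}\cdots P_{A_1}f-g\|<\varepsilon .$$
2. *Let $R$ be a lower semicontinuous regularizer on $\mathcal H$, or a regularizer on $\mathcal B_0$ that is lower semicontinuous on $\mathcal S_A$ for each finite $A$. Then $R$ satisfies the linear representer theorem if and only if it is a nondecreasing function of $\|\cdot\|$.*
3. *A Banach space $\mathcal B\supseteq\mathcal B_0$ of functions on $X$ satisfies the linear representer theorem if and only if $\mathcal B=\mathcal H$ and $\|\cdot\|_{\mathcal B}=c\|\cdot\|$ for some $c>0$.*

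The main difficulty is that $x\mapsto K_x$ is only continuous, so nothing can be differentiated with respect to a sampling point. We therefore replace points by measures on the zero sets of functions in $\mathcal H$. In dimension three, the Radon transform gains one derivative, and the integrals of $K_x$ against these measures become differentiable as the zero sets move. This forces the second order part of a regularizer to be scalar on each "block" of the kernel conditioned on the support of the measure. A separate argument, which compares three parallel zero sets, shows that a single block can be made to carry almost all of the mass.

Section 2 introduces smooth regularizers and blocks. Section 3 derives an identity for the gradient of a regularizer along moving sets, and Section 4 constructs these sets. Theorem 1.2 is proved in Section 5. Section 6 gives examples and discusses the assumptions, including the case $d=2$, which we do not settle.

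## 2 Smooth Regularizers and Blocks

Theorem 1.2 will be reduced to the following class.

**Definition 2.1.** A *smooth regularizer* is a convex differentiable function $\Phi:\mathcal H\to\mathbb R$ that has a $1$-Lipschitz gradient and satisfies (1.1).

Recall that a continuous convex function $\Phi$ is differentiable with a $1$-Lipschitz gradient if and only if $\frac12\|\cdot\|^2-\Phi$ is convex [3, Theorem 18.15]. For a smooth regularizer and any $\Gamma\subseteq X$,
$$\Phi(P_\Gamma f)\le\Phi(f)\quad(f\in\mathcal H),\qquad \nabla\Phi(\mathcal S_\Gamma)\subseteq\mathcal S_\Gamma.\tag{2.1}$$
The inequality holds because $P_\Gamma$ is a strong limit of projections $P_A$ when $\Gamma\neq\emptyset$, and $P_\emptyset=0$ is the limit of $(P_{\{x\}}P_{\{y\}})^m$ for $x\ne y$. The inclusion holds because each $f\in\mathcal S_\Gamma$ minimizes $\Phi$ on $f+\mathcal S_\Gamma^\perp$.

The space $\mathcal S_\Gamma^\perp$ consists of the functions in $\mathcal H$ that vanish on $\Gamma$. Put
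$$K_x^\Gamma:=K_x-P_\Gamma K_x,\qquad X_\Gamma:=\{x\in X:K_x^\Gamma\ne0\}.$$
Every $h\in\mathcal S_\Gamma^\perp$ satisfies $h(x)=\langle h,K_x^\Gamma\rangle$, and so vanishes outside $X_\Gamma$. Join $x,y\in X_\Gamma$ by an edge when $\langle K_x^\Gamma,K_y^\Gamma\rangle\ne0$. We call the components of this graph the *$\Gamma$-blocks*. Having several blocks is a form of the sharp Markov property of Gaussian fields; compare [5].

**Lemma 2.2.** *Let $\Gamma\subseteq X$.*

(a) *The $\Gamma$-blocks are open and at most countable in number. Their boundaries lie outside $X_\Gamma$.*

(b) *The space $\mathcal S_\Gamma^\perp$ is the orthogonal sum of the spaces $W_O:=\overline{\operatorname{span}}\{K_x^\Gamma:x\in O\}$ over the blocks $O$. The component of $h\in\mathcal S_\Gamma^\perp$ in $W_O$ is $1_Oh$.*

(c) *If $\Gamma\subseteq\Gamma'$, then each $\Gamma'$-block is contained in a $\Gamma$-block.*

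*Proof.* By continuity, each point of $X_\Gamma$ is joined to all nearby points. This gives (a). The spaces $W_O$ are mutually orthogonal and span $\mathcal S_\Gamma^\perp$, and pairing a component of $h$ with $K_x^\Gamma$ gives (b). For (c), the space $\mathcal S_{\Gamma'}\ominus\mathcal S_\Gamma$ is spanned by the vectors $K_y^\Gamma$, $y\in\Gamma'$, each of which lies in some $W_O$. The projection onto it therefore preserves every $W_O$. Hence $K_x^{\Gamma'}\in W_O$ for $x\in O$. Since also $X_{\Gamma'}\subseteq X_\Gamma$, (c) follows. ∎

Call $\alpha:X\to[0,1]$ a *$\Gamma$-multiplier* if it is constant on each $\Gamma$-block and zero outside $X_\Gamma$. By (b), multiplication by $\alpha$ is a self-adjoint operator on $\mathcal S_\Gamma^\perp$. For fixed $h\in\mathcal S_\Gamma^\perp$, the set of all such products $\alpha h$ is compact in $\mathcal H$.

The next lemma shows that one direction in which a regularizer is quadratic controls a whole block.

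**Lemma 2.3.** *Let $Q:\mathcal S_\Gamma^\perp\to\mathbb R$ be convex, with a $1$-Lipschitz gradient that vanishes at $0$. Suppose that $\nabla Q(E)\subseteq E$ for every space $E$ spanned by finitely many vectors $K_x^\Gamma$. Then there is a $\Gamma$-multiplier $\alpha$ such that $h^*=\alpha h$ whenever $h,h^*\in\mathcal S_\Gamma^\perp$ satisfy*
$$\langle\nabla Q(n),h\rangle=\langle n,h^*\rangle\quad\text{for all }n\in\mathcal S_\Gamma^\perp.\tag{2.2}$$

*Proof.* For $x\in X_\Gamma$ we have $\nabla Q(K_x^\Gamma)=a(x)K_x^\Gamma$ with $a(x)\in[0,1]$. Then (2.2) gives $h^*(x)=a(x)h(x)$. It suffices to show that $a$ is constant on any block $O$ on which some solution $h$ of (2.2) is not identically zero. On the other blocks we take $\alpha=0$.

Fix $x_0\in O$ with $h(x_0)\ne0$, and a finite connected set $B'\subseteq O$ containing $x_0$. Choose a maximal connected set $B\subseteq B'$ containing $x_0$ whose vectors $K_x^\Gamma$ are linearly independent, and let $E$ be their span. By maximality, each $K_x^\Gamma$ with $x\in B'$ lies in $E$ or in $E^\perp$. As $B'$ is connected, all of them lie in $E$. We shall show that $\nabla Q$ is a multiple of the identity on $E$.

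Let $L$ be the subspace of those $k\in E$ for which $n\mapsto\langle\nabla Q(n),k\rangle$ is linear on $E$, say equal to $\langle n,k^*\rangle$ with $k^*\in E$. The projection of $h$ onto $E$ is a nonzero element of $L$. For $k\in L$, integration gives
$$Q(n+rk)=Q(n)+r\langle n,k^*\rangle+\tfrac12r^2\langle k,k^*\rangle .$$
Hence
$$\nabla Q(n+rk)=\nabla Q(n)+rk^*,\qquad n\in E,\ r\in\mathbb R.\tag{2.3}$$

Let $(e_x)_{x\in B}$ be the basis of $E$ dual to $(K_x^\Gamma)_{x\in B}$. Suppose that $k\in L$ and $\langle k,e_x\rangle\ne0$. Let $k'$ be the projection of $k$ onto $E_x:=E\cap e_x^\perp$. The space $E_x$ is spanned by the $K_y^\Gamma$ with $y\in B\setminus\{x\}$, so it is invariant under $\nabla Q$. Thus $\langle\nabla Q(\cdot),k'\rangle$ agrees with $\langle\nabla Q(\cdot),k\rangle$ on $E_x$ and is linear there. By (2.3), it is linear on $E=E_x\oplus\mathbb Rk$. Consequently $k'\in L$, and so $e_x\in L$.

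It follows that $L$ contains some $e_x$, and that together with $e_x$ it contains each $e_y$ with $\langle e_x,e_y\rangle\ne0$. The Gram matrix of the $e_x$ is the inverse of an irreducible symmetric matrix, and so is irreducible. Therefore $L=E$.

Thus $\nabla Q$ is linear on $E$, and it is symmetric because it is a gradient. Its non-orthogonal eigenvectors have equal eigenvalues, so it is scalar by the connectedness of $B$. Hence $a$ is constant on $B'$, and therefore on $O$. ∎

## 3 Regularizers along Moving Sets

We now show that a differentiable motion of $\Gamma$ produces solutions of (2.2). Fix $v_0,v_1,v_2,v_3\in\mathcal H$. For $\ell=(\ell_0,\ell_1,\ell_2)\in\mathbb R^3$, set
$$u_\ell:=v_3-\ell_0v_0-\ell_1v_1-\ell_2v_2,\qquad Z_\ell:=\{x\in X:u_\ell(x)=0\},\qquad\partial_j:=\partial/\partial\ell_j.\tag{3.1}$$

**Proposition 3.1.** *Let $\Phi$ be a smooth regularizer and let $\Gamma_\ell\subseteq Z_\ell$. Let $f,b_1,b_2,\ldots\in W^{1,2}_{\rm loc}(\mathbb R^3;\mathcal H)$ be such that, for almost every $\ell$, the space $\mathcal S_{\Gamma_\ell}$ is the closed span of the $b_i(\ell)$ and contains $f(\ell)$. Then for almost every $\ell$ there is a $\Gamma_\ell$-multiplier $\alpha$ with*
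$$\langle\nabla\Phi(f(\ell)),v_j\rangle=\langle\partial_jf(\ell),\alpha u_\ell\rangle,\qquad j=0,1,2.\tag{3.2}$$

*Proof.* **Step 1: perturbation.** Give the space of $\omega=(\ell,s)\in\mathbb R^3\times\mathbb R^{\mathbb N}$ the product $\gamma$ of standard Gaussian measures. Choose $\lambda_i>0$ with $\sum_i\lambda_i\|b_i\|_{W^{1,2}(|\ell|<i)}<\infty$, and put
$$\tilde f(\omega):=f(\ell)+\sum_i\lambda_is_ib_i(\ell),\qquad\tilde g(\omega):=\nabla\Phi(\tilde f(\omega)).$$
Both lie in $\mathcal S_{\Gamma_\ell}$ almost everywhere, by (2.1).

Let $e$ be any coordinate direction of $\omega$. On almost every line parallel to $e$, $\tilde f$ agrees almost everywhere with a locally absolutely continuous function. So does $\tilde g$, because $\nabla\Phi$ is Lipschitz. Hence, along any fixed sequence of steps tending to zero, their difference quotients converge almost everywhere to derivatives $\partial_e\tilde f$ and $\partial_e\tilde g$.

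**Step 2: a second order limit.** Define
$$Q_\varepsilon(\omega,n):=\varepsilon^{-2}\big[\Phi(\tilde f(\omega)+\varepsilon n)-\Phi(\tilde f(\omega))-\varepsilon\langle\tilde g(\omega),n\rangle\big],\qquad n\in\mathcal H.$$
Both $Q_\varepsilon(\omega,\cdot)$ and $\frac12\|\cdot\|^2-Q_\varepsilon(\omega,\cdot)$ are nonnegative and convex, and $Q_\varepsilon(\omega,\cdot)$ is $r$-Lipschitz on the ball of radius $r$.

Choose a sequence $\varepsilon\to0$ along which $Q_\varepsilon(\cdot,n)$ converges weak\* in $L^\infty(\gamma)$ for every $n$ in a countable dense rational subspace of $\mathcal H$. The properties just listed are linear inequalities and pass to the limit. For almost every $\omega$, the limit therefore extends to a convex function $Q(\omega,\cdot)$ on $\mathcal H$ with a $1$-Lipschitz gradient and $0\le Q(\omega,n)\le\frac12\|n\|^2$. Uniform approximation by countably valued functions gives
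$$Q_\varepsilon(\omega,n(\omega))\to Q(\omega,n(\omega))\quad\text{weak* for every bounded measurable }n(\cdot).\tag{3.3}$$

**Step 3: invariance.** Let $B\subseteq X$ be finite and $\Pi:=P_{\Gamma_\ell\cup B}$. The Gram–Schmidt process shows that $\Pi n$ is measurable in $\ell$. Since $\Pi$ fixes $\tilde f(\omega)$ and $\tilde g(\omega)$, (2.1) gives $Q_\varepsilon(\omega,\Pi n)\le Q_\varepsilon(\omega,n)$. By (3.3), for almost every $\omega$,
$$Q(\omega,\Pi n)\le Q(\omega,n)\tag{3.4}$$
for all $n$ and all finite subsets $B$ of a fixed countable dense subset of $X$.

On $\mathcal S_{\Gamma_\ell}^\perp$, $\Pi$ is the projection onto the span of the $K_x^{\Gamma_\ell}$, $x\in B$. By continuity, (3.4) extends to every $B$ for which these vectors are independent, and hence to every finite $B$. As in (2.1), it follows that the restriction of $Q(\omega,\cdot)$ to $\mathcal S_{\Gamma_\ell}^\perp$ satisfies the hypotheses of Lemma 2.3.

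**Step 4: quadratic directions.** Fix a coordinate direction $e$ and a rational $r$. Put
$$\omega':=\omega+\varepsilon re,\qquad p:=\frac{\tilde f(\omega')-\tilde f(\omega)}{\varepsilon},\qquad p^*:=\frac{\tilde g(\omega')-\tilde g(\omega)}{\varepsilon}.$$
Expanding the definitions gives the three-point identity for Bregman distances [4]:
$$Q_\varepsilon(\omega,n+p)=Q_\varepsilon(\omega',n)+\langle p^*,n\rangle+Q_\varepsilon(\omega,p).$$
For $\chi\in L^1(\gamma)$, the translates of the measure $\chi\,d\gamma$ in the direction $e$ are continuous in total variation. Hence $Q_\varepsilon(\omega',n)$ has the same weak\* limit as $Q_\varepsilon(\omega,n)$.

Next, $p\to r\partial_e\tilde f$ and $p^*\to r\partial_e\tilde g$ almost everywhere. Exhaust the space, up to a null set, by sets on which these two sequences are uniformly bounded. On each of them, (3.3) and the Lipschitz bound yield
$$Q(\omega,n+r\partial_e\tilde f)=Q(\omega,n)+r\langle\partial_e\tilde g,n\rangle+Q(\omega,r\partial_e\tilde f).$$
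By continuity, for almost every $\omega$ this holds for all $e$, $n$ and $r$. The last term is $O(r^2)$, so
$$\langle\nabla Q(\omega,n),\partial_e\tilde f\rangle=\langle n,\partial_e\tilde g\rangle,\qquad n\in\mathcal H.\tag{3.5}$$

**Step 5: conclusion.** If $e$ is the direction of $s_i$, then $\partial_e\tilde f=\lambda_ib_i(\ell)$ and $\partial_e\tilde g\in\mathcal S_{\Gamma_\ell}$. So (3.5) shows that $\nabla Q(\omega,\cdot)$ maps $\mathcal S_{\Gamma_\ell}^\perp$ into itself. If $e$ is the direction of $\ell_j$, then (3.5) becomes (2.2) with
$$h=(I-P_{\Gamma_\ell})\partial_j\tilde f,\qquad h^*=(I-P_{\Gamma_\ell})\partial_j\tilde g.$$
Lemma 2.3 gives one multiplier $\alpha$ with $h^*=\alpha h$ for all three values of $j$. Differentiating $\langle\tilde g,u_\ell\rangle=0$ and using $u_\ell\in\mathcal S_{\Gamma_\ell}^\perp$, we obtain for almost every $\omega$
$$\langle\tilde g,v_j\rangle=\langle\partial_j\tilde g,u_\ell\rangle=\langle\partial_j\tilde f,\alpha u_\ell\rangle,\qquad j=0,1,2.\tag{3.6}$$

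It remains to remove the perturbation. For almost every $\ell$, (3.6) holds for almost every $s$, and the numbers $m_i:=\lambda_i\big(\|b_i(\ell)\|+\sum_j\|\partial_jb_i(\ell)\|\big)$ are summable. For each $\eta>0$, the event $\sum_im_i|s_i|<\eta$ has positive probability. So (3.6) holds along a sequence of $s$ for which $\tilde f\to f(\ell)$ and $\partial_j\tilde f\to\partial_jf(\ell)$. The set of products $\alpha u_\ell$ is compact, and (3.2) follows. ∎

## 4 Construction of the Moving Sets

In this section, $X$ is a connected manifold of dimension $d\ge3$, and we assume that the constant function $v_0:=1$ belongs to $\mathcal H$. Fix two distinct points $x^+,x^-\in X$.

We first choose $v_1,v_2,v_3$, in the spirit of Nöbeling's projection theorem. We use the Cantor manifold theorem [8, Theorem VI 8]: a compact metric space of finite dimension $n\ge1$ contains a compact set of dimension $n$ that is not disconnected by any subset of dimension at most $n-2$.

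**Lemma 4.1.** *There are $v_1,v_2,v_3\in\mathcal H$ with $v_1(x^+)\ne v_1(x^-)$ such that every nonempty open subset of $X$ contains a compact set whose image under $F:=(v_1,v_2,v_3)$ has positive Lebesgue measure.*

*Proof.* Let $v_1,v_2,v_3$ be independent copies of $\sum_i2^{-i}\xi_ih_i$, where $(h_i)$ is an orthonormal basis of $\mathcal H$ and the $\xi_i$ are independent and uniform on $[-1,1]$. For fixed $x\ne y$, we have $v_1(x)\ne v_1(y)$ almost surely.

We claim that if $L\subseteq X$ is compact with $\dim L\ge k$, where $0\le k\le3$, then $(v_1,\dots,v_k)(L)$ almost surely has positive $k$-dimensional measure. For $k=0$ this says that $L$ is nonempty.

For $k\ge1$, we may assume that $L$ is a Cantor manifold. Almost surely $v_1$ is not constant on $L$. For each $t$ strictly between its extreme values, $L\cap\{v_1=t\}$ disconnects $L$, and so has dimension at least $k-1$. By induction, its image under $(v_2,\dots,v_k)$ almost surely has positive measure. The set of pairs consisting of $(v_1,\dots,v_k)$ and a point of the image of $L$ is closed, so Fubini's theorem applies and proves the claim.

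Apply the claim with $k=3$ to a countable family of closed coordinate balls whose interiors form a base. ∎

Define $u_\ell$ and $Z_\ell$ by (3.1). Fix disjoint open neighborhoods $N^\pm$ of $x^\pm$, and compact sets $L^\pm\subseteq N^\pm$ such that $D^\pm:=F(L^\pm)$ have positive measure. A continuous map on a compact metric space has a Borel right inverse on its image [7]. Let $\sigma^\pm:D^\pm\to L^\pm$ be such inverses of $F$.

For $y\in\mathbb R^2$, write $\ell(y):=\ell_0+\ell_1y_1+\ell_2y_2$. Define a measure $\mu_\ell$ on $X$ by
$$\int w\,d\mu_\ell:=\sum_\pm\int_{\{y:(y,\ell(y))\in D^\pm\}}w\big(\sigma^\pm(y,\ell(y))\big)\,dy.$$
It is supported in $Z_\ell\cap(L^+\cup L^-)$, and its mass is bounded independently of $\ell$. For $w\in C_c(X)$, put
$$f_w(\ell):=\int w(x)K_x\,d\mu_\ell(x)\in\mathcal H.$$
The first part of the next lemma is the classical smoothing property of the Radon transform [12, Section II.5], applied to functions with values in $\mathcal H$.

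**Lemma 4.2.** *For $w\in C_c(X)$, we have $f_w\in W^{1,2}_{\rm loc}(\mathbb R^3;\mathcal H)$ and $\partial_jf_w=\partial_0f_{v_jw}$ for $j=0,1,2$. Moreover, $\mu_\ell(N^+)\mu_\ell(N^-)>0$ on a set of $\ell$ of positive measure.*

*Proof.* We have $f_w=\mathcal RW$, where $\mathcal RW(\ell):=\int W(y,\ell(y))\,dy$ and $W:\mathbb R^3\to\mathcal H$ is bounded, Borel and compactly supported. The Fourier transform of $\mathcal RW$ in $\ell_0$ is $\widehat W(-\tau\ell_1,-\tau\ell_2,\tau)$. A change of variables gives
$$\iiint\tau^2\|\widehat W(-\tau\ell_1,-\tau\ell_2,\tau)\|^2\,d\ell_1d\ell_2d\tau=\int_{\mathbb R^3}\|\widehat W\|^2<\infty.$$
By Plancherel's theorem, $\partial_0\mathcal RW\in L^2(\mathbb R^3;\mathcal H)$. For $j=1,2$, the identity $\partial_j\mathcal RW=\partial_0\mathcal R(y_jW)$ is clear for smooth $W$ and follows in general by approximation. Since $v_j(\sigma^\pm(y,z))=y_j$, the first assertion is proved.

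For $y\ne y'$, the linear map $\ell\mapsto(\ell(y),\ell(y'))$ is onto $\mathbb R^2$. Fubini's theorem therefore gives $\int\mu_\ell(N^+)\mu_\ell(N^-)\,d\ell>0$. ∎

Fix a countable base $\mathcal V$ of $X$ that is closed under finite unions. Fix also a countable family $\mathcal W$ of nonnegative functions in $C_c(X)$ such that, for each $V\in\mathcal V$, its members supported in $V$ are uniformly dense among the nonnegative functions in $C_c(V)$. Our moving sets are
$$\Gamma_\ell(V):=V\cap\operatorname{supp}\mu_\ell\subseteq Z_\ell,\qquad V\in\mathcal V.$$
By the continuity of $x\mapsto K_x$,
$$\mathcal S_{\Gamma_\ell(V)}=\overline{\operatorname{span}}\{f_w(\ell):w\in\mathcal W,\ \operatorname{supp}w\subseteq V\}.\tag{4.1}$$
Thus Proposition 3.1 applies to them. The rest of the section controls their blocks.

We hold the slope $(\ell_1,\ell_2)$ fixed and index everything by $t:=\ell_0$. By Lemma 4.2, almost every slope has a set $T_0\subseteq\mathbb R$ of full measure such that
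$$\partial_jf_w(t)=\lim_{t'\to t}\frac{f_{v_jw}(t')-f_{v_jw}(t)}{t'-t},\qquad t\in T_0,\ w\in\operatorname{span}\mathcal W,\ j=0,1,2.$$
Here and below, $t'$ runs through $T_0\setminus\{t\}$. Fix such a slope. Pairing with $1\in\mathcal H$ shows in particular that $\mu_{t'}\to\mu_t$ weakly.

The function $u_t$ equals $0$ on $Z_t$ and $t'-t$ on $Z_{t'}$. Hence, for any bounded Borel function $\beta$ with $\beta u_t\in\mathcal H$,
$$\langle\partial_jf_w(t),\beta u_t\rangle=\lim_{t'\to t}\int\beta v_jw\,d\mu_{t'}.\tag{4.2}$$
Take $j=0$ and $\beta=1_O$, where $O$ is a $Z_t$-block. By (4.2), the measures $1_O\mu_{t'}$ converge weakly, and their limit is dominated by $\mu_t$. Since $u_t=\sum_O1_Ou_t$ in $\mathcal H$, these limits add up to $\mu_t$. So there are Borel functions $\theta_{t,O}:X\to[0,1]$ with
$$1_O\mu_{t'}\to\theta_{t,O}\,\mu_t\ \text{ weakly},\qquad\sum_O\theta_{t,O}=1\quad\mu_t\text{-a.e.}\tag{4.3}$$
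It is essential that the limit is the same from both sides of $t$.

**Lemma 4.3.** *Let $T\subseteq T_0$ be uncountable. For each $t\in T$ and each sign, let $O_t^\pm$ be a $Z_t$-block, and let $E_t^\pm$ be a Borel set of positive $\mu_t$-measure on which $\theta_{t,O_t^\pm}>0$. Then there are distinct $t_1,t_2,t_3\in T$ such that*
$$\mu_{t_a}\big(E_{t_a}^\pm\cap O_{t_b}^\pm\cap O_{t_c}^\pm\big)>0\quad\text{for both signs, whenever }\{a,b,c\}=\{1,2,3\}.$$

*Proof.* Approximating the indicator of $E_t^\pm$ in $L^1(\mu_t)$, we find $w^\pm\in\mathcal W$ and rationals $r^\pm$ with
$$\int_{X\setminus E_t^\pm}w^\pm\,d\mu_t<r^\pm<\int w^\pm\theta_{t,O_t^\pm}\,d\mu_t.$$
By (4.3), there is a rational $\rho>0$ such that $\int_{O_t^\pm}w^\pm\,d\mu_{t'}>r^\pm$ for $0<|t'-t|<\rho$. Pass to an uncountable subset of $T$ on which $w^\pm,r^\pm,\rho$ are constant and whose diameter is less than $\rho$. Then
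$$\mu_{t'}(E_{t'}^\pm\cap O_t^\pm)>0\quad\text{for all distinct }t,t'\in T.$$

Pick $t_1\in T$. For every other $t\in T$, the open set $O_t^\pm$ contains a member of $\mathcal V$ that meets $E_{t_1}^\pm$ in positive $\mu_{t_1}$-measure. These two members are the same for all $t$ in an uncountable set $T'\subseteq T\setminus\{t_1\}$. The assertion for $a=1$ then holds for any $t_2,t_3\in T'$.

Finally, apply the first paragraph to $T'$ and the sets $E_t^\pm\cap O_{t_1}^\pm$. Any two distinct elements of the resulting set serve as $t_2$ and $t_3$. ∎

We can now show that one block carries almost all of the mass near both points.

**Proposition 4.4.** *Let $0<\delta<1$, and let $T\subseteq T_0$ be an uncountable set on which $\mu_t(N^+)\mu_t(N^-)>0$. Then there are $t\in T$, $V\in\mathcal V$, a $\Gamma_t(V)$-block $U$, and functions $w^\pm\in\mathcal W$ supported in $V\cap N^\pm$, such that*
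$$\Big|\int w^\pm\,d\mu_t-1\Big|<\delta,\qquad\limsup_{t'\to t}\int_{X\setminus U}w^\pm\,d\mu_{t'}<\delta.\tag{4.4}$$

*Proof.* Fix a countable dense set $X_0\subseteq X$. For $z\notin Z_t$, let $O_t(z)$ be the $Z_t$-block of $z$. By (4.3), for each $t\in T$ there are a finite set $Y\subseteq X_0\setminus Z_t$, points $z^\pm\in Y$, and Borel sets $E_t^\pm\subseteq N^\pm$ of positive $\mu_t$-measure, such that
$$\sum_{O:\,O\cap Y\ne\emptyset}\theta_{t,O}>1-\delta\quad\text{and}\quad\theta_{t,O_t(z^\pm)}>0\qquad\text{on }E_t^\pm.$$

Call a pair $V^\pm\in\mathcal V$ *charged* if $V^\pm\subseteq N^\pm$ and $\mu_t(V^\pm\cap E_t^\pm)>0$. The $\Gamma_t(V^+\cup V^-)$-blocks partition $Y$. By Lemma 2.2(c), shrinking the pair can only make this partition coarser. Choose a charged pair $V_t^\pm$ with the fewest classes, and replace $E_t^\pm$ by $E_t^\pm\cap V_t^\pm$. Every charged pair inside $V_t^\pm$ then gives the same partition.

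Suppose that for some $t$ this partition has only one class. Put $V:=V_t^+\cup V_t^-$, and let $U$ be the $\Gamma_t(V)$-block containing $Y$. It contains every $Z_t$-block that meets $Y$. Choose $w^\pm\in\mathcal W$ supported in $V_t^\pm$ and sufficiently close in $L^1(\mu_t)$ to $1_{E_t^\pm}/\mu_t(E_t^\pm)$. Then (4.3) gives (4.4).

It remains to rule out that the partition has several classes for every $t\in T$. Passing to an uncountable subset, we may assume that $Y$, $z^\pm$ and the partition do not depend on $t$. Fix $p,q\in Y$ in different classes.

Lemma 4.3, applied with $O_t^\pm:=O_t(z^\pm)$, gives three levels $t_1,t_2,t_3$. For $\{a,b,c\}=\{1,2,3\}$, choose a pair charged at level $t_a$ with
$$V_a^\pm\subseteq V_{t_a}^\pm\cap O_{t_b}(z^\pm)\cap O_{t_c}(z^\pm).$$
Put $\Gamma_a:=\Gamma_{t_a}(V_a^+\cup V_a^-)$, and let $U_a$ be the $\Gamma_a$-block of $p$. Then $q\notin U_a$. By Lemma 2.2,
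$$h_a:=1_{U_a}u_{t_a}\in\mathcal H,\qquad\partial U_a\subseteq X\setminus X_{\Gamma_a}\subseteq Z_{t_a}.$$
In particular, the three boundaries are disjoint.

By Lemma 2.2(c), $1_{U_b}$ is constant on $O_{t_b}(z^\pm)$. Its value there records whether $z^\pm$ is in the class of $p$, and so does not depend on $b$. Hence $1_{U_b}=1_{U_c}$ on $\Gamma_a$. The function
$$\frac{h_b}{t_a-t_b}-\frac{h_c}{t_a-t_c}\in\mathcal H$$
equals $1_{U_b}-1_{U_c}$ on $Z_{t_a}$. It vanishes on $\Gamma_a$, and therefore on all of $X\setminus X_{\Gamma_a}$. We conclude that $1_{U_b}=1_{U_c}$ on $\partial U_a$.

Let $M$ be the set of points that lie in at least two of $U_1,U_2,U_3$. Its indicator is locally constant away from the three boundaries. Near a point of $\partial U_a$, the functions $1_{U_b}$ and $1_{U_c}$ are constant and equal, so $1_M$ is constant there too. Thus $M$ is open and closed, while $p\in M$ and $q\notin M$. This contradicts the connectedness of $X$. ∎

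## 5 Characterization of the Linear Representer Theorem

Let $X$ be a connected manifold of dimension $d\ge3$. We begin with two sampling points.

**Proposition 5.1.** *Suppose that $\mathcal H$ contains an everywhere positive function. If $\Phi$ is a smooth regularizer and $x^+\ne x^-$, then on $\mathcal S_{\{x^+,x^-\}}$ the value $\Phi(f)$ depends only on $\|f\|$.*

*Proof.* Division by a positive function $u\in\mathcal H$ is an isometry onto the RKHS of $K(x,y)/(u(x)u(y))$, and it respects the spaces $\mathcal S_A$. So we may assume $1\in\mathcal H$. Fix $f=c^+K_{x^+}+c^-K_{x^-}$, and take $v_1,v_2,v_3$ from Lemma 4.1.

Given small neighborhoods $N^\pm$ and $\delta\in(0,1)$, carry out the construction of Section 4. By Lemma 4.2 and (4.1), Proposition 3.1 applies to $\Gamma_\ell(V)$ and $f_w$ whenever $V\in\mathcal V$ and
$$w=c^+w^++c^-w^-,\qquad w^\pm\in\mathcal W\text{ supported in }V.$$
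There are countably many such choices. By Fubini's theorem, we can fix a slope and a set $T\subseteq T_0$ of positive measure on which (3.2) holds for all of them and $\mu_t(N^+)\mu_t(N^-)>0$.

Take $t,V,U,w^\pm$ from Proposition 4.4. Let $\alpha$ be the corresponding multiplier in (3.2), and let $\alpha_U\in[0,1]$ be its value on $U$. By (3.2), (4.2) and (4.4), for $j=0,1$,
$$\big|\langle\nabla\Phi(f_w(t))-\alpha_Uf_w(t),v_j\rangle\big|=\lim_{t'\to t}\Big|\int(\alpha-\alpha_U)v_jw\,d\mu_{t'}\Big|\le\delta\,(|c^+|+|c^-|)\sup_{N^+\cup N^-}|v_j|.$$

Now let $N^\pm$ shrink to $x^\pm$ and let $\delta\to0$. Then $f_w(t)\to f$. Along a subsequence, $\alpha_U$ tends to a number $a$, and $\nabla\Phi(f)-af$ is orthogonal to $1$ and to $v_1$. By (2.1), this vector lies in $\mathcal S_{\{x^+,x^-\}}$. Since $v_1(x^+)\ne v_1(x^-)$, it is zero.

So $\nabla\Phi(f)$ is a multiple of $f$ throughout this plane, and $\Phi$ is constant on its circles about the origin. ∎

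**Theorem 5.2.** *Every smooth regularizer is a function of the norm of $\mathcal H$.*

*Proof.* Let $A$ be a finite set, possibly empty, and let $p\in\mathcal S_A$. For $x\notin A$, put $k_x^A:=K_x^A/\|K_x^A\|$.

Each $x\notin A$ has a connected open neighborhood $X'\subseteq X\setminus A$ on which $K_x^A$ is positive. The closed span of the $K_y^A$, $y\in X'$, is identified by restriction with the RKHS of the continuous strictly positive definite kernel $\langle K_y^A,K_z^A\rangle$ on $X'$. The function $n\mapsto\Phi(p+n)$ is a smooth regularizer for this kernel, by (1.1) for the sets containing $A$. Proposition 5.1 shows that
$$\Phi(p+n)=\Phi(p+\|n\|k_x^A)\quad\text{for }x'\in X'\setminus\{x\}\text{ and }n\in\operatorname{span}\{K_x^A,K_{x'}^A\}.\tag{5.1}$$
In particular, $\Phi(p+ck_x^A)$ is even in $c$ and locally constant in $x$. Since $X\setminus A$ is connected,
$$\Phi(p+ck_x^A)\text{ does not depend on }x\in X\setminus A.\tag{5.2}$$

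Now let $f\in\mathcal S_{A\cup\{x,y\}}$, where $x,y\notin A$ are distinct. By (5.2) with $A\cup\{x\}$ in place of $A$, we can replace $y$ by a point $x'$ close to $x$ without changing $\|f\|$ or $\Phi(f)$. By (5.1), we can then replace the resulting function by one in $\mathcal S_{A\cup\{x\}}$, again changing neither quantity.

Repeating this removes all points but one. So $\Phi(f)=\Phi(\|f\|k_{x_0}^\emptyset)$ for a fixed $x_0\in X$ and all $f\in\mathcal B_0$. By continuity, the same holds on $\mathcal H$. ∎

*Proof of Theorem 1.2.* (1) Let $\mathcal O$ be the closure of the set of all $P_{A_m}\cdots P_{A_1}f$, and let $C$ be its closed convex hull. Both sets contain $f$ and are invariant under every $P_A$. The function $\Phi:=\frac12\operatorname{dist}(\cdot,C)^2$ is convex with a $1$-Lipschitz gradient. It satisfies (1.1), because $P_A$ is a contraction that preserves $C$.

By Theorem 5.2, $C$ contains every $g$ with $\|g\|=\|f\|$. For such $g$, we have $\sup_{h\in\mathcal O}\langle h,g\rangle\ge\|g\|^2$. Every $h\in\mathcal O$ has norm at most $\|g\|$, so
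$$\|h-g\|^2\le2\|g\|^2-2\langle h,g\rangle .$$
Hence $g\in\mathcal O$.

If $g\in\mathcal S_A$ with $A$ finite and $\|g\|<\|f\|$, choose $n\perp\mathcal S_A$ with $\|g+n\|=\|f\|$. Then $g=P_A(g+n)\in\mathcal O$. Such $g$ are dense in the ball of radius $\|f\|$, which proves (1).

(2) A nondecreasing function of the norm clearly satisfies (1.1). Conversely, assume (1.1) and let $\|g\|\le\|f\|$. By (1), there are $f_m\to g$ obtained from $f$ by repeated interpolation, and $R(f_m)\le R(f)$. If $R$ is lower semicontinuous on $\mathcal H$, then $R(g)\le R(f)$. In the other case, $g\in\mathcal S_A$ for some finite $A$, and we use $P_Af_m\to g$ instead.

(3) The sufficiency is the classical representer theorem. For the necessity, (2) and homogeneity give $\|\cdot\|_{\mathcal B}=c\|\cdot\|$ on $\mathcal B_0$ for some $c>0$. By (1.1) with $A=\{x\}$, point evaluations are continuous on $\mathcal B$. So the closure of $\mathcal B_0$ in $\mathcal B$ is $\mathcal H$, with the norm $c\|\cdot\|$.

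Finally, let $f\in\mathcal B$. Then $c\|P_Af\|\le\|f\|_{\mathcal B}$ for all finite $A$. The net $(P_Af)$, directed by inclusion, has a weak cluster point in $\mathcal H$, which agrees with $f$ at every point. Hence $f\in\mathcal H$. ∎

## 6 Examples and the Role of the Assumptions

Theorem 1.2 applies on every connected open subset of $\mathbb R^d$ and on the sphere $S^d$, for $d\ge3$. It also holds on a metric space that contains such a manifold as a dense subset, for example a closed cube. Indeed, restriction to the dense subset does not change $\mathcal H$, so part (1) holds, and parts (2) and (3) were deduced from it alone.

The theorem covers Matérn kernels of every order, the Brownian sheet kernel on the open orthant, and non-stationary kernels of any roughness. It also covers the kernels
$$\exp(-\|x-y\|_p^\gamma),\qquad0<\gamma\le1,\ p=1,2.$$
For small $\gamma$ and moderately many points, these were observed numerically in [15] to satisfy (A4). When $d\ge3$, this cannot persist for all point sets, because the $\ell^1$ norm of the coefficients is not a Hilbert norm. No other choice of norm in the general construction of [15, Section 2] helps: the linear representer theorem always leads back to $\mathcal H$.

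The following examples show the role of the hypotheses.

- *Dimension.* For $K(x,y)=e^{-|x-y|}$ on $\mathbb R$, the $\ell^1$ space of [15] satisfies the linear representer theorem. So part (3) fails for $d=1$, and with it parts (1) and (2).
- *Continuity.* If $K$ is the indicator of the diagonal, every space $\ell^p(X)$ satisfies (1.1).
- *Connectedness.* If $K$ vanishes between two components of $X$, any $\ell^p$ sum of the two corresponding Hilbert spaces satisfies (1.1).
- *Real scalars.* On the complexification of $\mathcal H$, the non-Hilbert norm $\max_\vartheta\|\operatorname{Re}(e^{i\vartheta}f)\|$ satisfies (1.1). For a complex space with a real kernel, the theorem determines the norm on the real-valued functions.

Two cases are not settled here. The first is $d=2$, where the Radon transform gains only half a derivative and Lemma 4.2 is not available. The second is that of kernels that are not positive definite, which [15] also allows.
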